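# Regret Limits for Caching Networks with Link Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study online coded caching in bipartite networks whose links carry limited traffic in each frame of $W$ requests. With unlimited links, the policy of Paschos, Destounis and Iosifidis has regret $O(\sqrt{CT})$ over $T$ requests on any fixed network with caches of size $C$. We determine on which networks such a guarantee can survive. We consider the hit objective, immediate routing and worst-case link capacities, and compare with the best static placement under optimal routing. Fix a network of $J$ caches, and let $C\ge3$, $W\ge2$ and $T\ge J(C+W)$, with at least $2JC$ files. The minimax regret is $\Theta(\sqrt{CT})$ if no cache is shared by two locations, $\Theta(\sqrt{(C+W)T})$ if some cache is shared and every component is a star, and $\Theta(T)$ otherwise. Over all networks, the largest fraction of the static optimum that can be guaranteed in the long run is $1-1/e$. If routing may wait until the frame ends, the linear regime disappears and is replaced by $\Theta(\sqrt{(C+W)T})$. All upper bounds are independent of the library size.

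## I. Introduction

Paschos, Destounis and Iosifidis [1] showed that a network of caches can learn what to store under arbitrary requests. Their Bipartite Supergradient Caching Algorithm (BSCA) trails the best static placement by at most $\sqrt{2dJCT}$ hits, where $d$ is the largest number of caches that a user can reach. They extend this to general graphs, provided that links have no hard capacities or load-dependent costs. Here we *determine, for every bipartite topology, how much of the guarantee any policy can retain when links have capacities*.

### A. Motivation

Without capacities, the value of a hit is known when it occurs. With capacities, it is known only later: if the link eventually fills up, the hit has merely displaced another one. Routing also becomes a commitment, because bandwidth spent on one request is unavailable to the next.

The policy has an advantage of its own. It can rearrange the caches after each request, while the benchmark cannot. It may, for example, move a file away from a busy link. The question is *when this freedom makes up for not knowing the future load*.

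### B. Methodology and Contributions

We keep the protocol of [1] and give each link a budget that is renewed every $W$ requests. For a fixed network, under the assumptions in the abstract, the minimax regret is as follows.

| Topology | Immediate routing | Routing at frame end |
|---|---|---|
| No shared cache | $\Theta(\sqrt{CT})$ | $\Theta(\sqrt{CT})$ |
| Disjoint stars, some cache shared | $\Theta(\sqrt{(C+W)T})$ | $\Theta(\sqrt{(C+W)T})$ |
| Any other | $\Theta(T)$ | $\Theta(\sqrt{(C+W)T})$ |

Our contributions are the following.

- *Cost of sharing*: One cache with two locations already forces regret $\Omega(\sqrt{WT})$, although it offers no routing choice.
- *Impossibility beyond stars*: A path of three links forces linear regret, even when the optimal placement is known. On suitable larger networks no policy obtains more than a fraction $1-1/e+\epsilon$ of the optimum, and $1-1/e$ is always attainable in the long run.
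- *Additive dependence on the frame length*: Policies that update once per frame suffer $\Omega(\sqrt{CWT})$ over long horizons. We replace the product $CW$ by the sum $C+W$, which is optimal.
- *Single-location performance*: With one location, capacities cost at most a factor $O(\log 2J)$, whatever the frame length and even on multi-hop graphs. The proof uses the fact that BSCA, like LRU, has the inclusion property.

### C. Paper Organization

Section II reviews earlier work, and Sections III and IV set up the problem. Sections V and VI give two policies. Section VII proves the lower bounds and the classification. Section VIII treats extensions, and Section IX concludes.

## II. Background and Related Work

### A. No-Regret Caching

Online gradient ascent [2] was applied to caching in [1], [3]. Bhattacharjee et al. [4] and Paria and Sinha [5] proved regret lower bounds for bipartite networks, and Li et al. [6] gave policies for general graphs. None of these models limits link traffic.

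Batches of requests are mentioned in [1] and analyzed by Si Salem et al. [7]. A batched model with service capacities appears in [8]. Treating a frame as a batch is the natural way to apply these methods here. It requires routing to wait for the end of the frame, and gives BSCA the bound $\sqrt{2dJCWT}$. To our knowledge, neither a better worst-case dependence on $C$ and $W$ nor a regret lower bound caused by link capacities was known.

### B. Capacities, Delay and Matching

Bandwidth-limited caching with known demand was studied by Poularakis et al. [9]. The closest impossibility results are [10], [11], where a fairness function of the users' total hits rules out sublinear regret. These correspond to a single frame, $W=T$. We quantify the effect for every $W$ and identify the topologies on which it occurs.

Delayed feedback generally multiplies regret by the square root of the delay [12]. Flaspohler et al. [13] replace missing gradients by predictions. Section V follows that idea with a deliberate overestimate, whose only cost is storage.

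The constant $1-1/e$, the triangular instance and the balancing rule come from online matching [14]–[16]. What we add is that the instance can be made to withstand a policy that rearranges the caches at will.

## III. System Model

**Network Connectivity.** A bipartite graph $\mathcal G$ without isolated vertices joins user locations to $J$ caches. Location $i$ reaches the caches in $\mathcal J_i$. We set $d=\max_i|\mathcal J_i|$ and $L=1+\lfloor\log_2d\rfloor$. A cache is *shared* if it has at least two locations, and $J_s$ is the number of shared caches. A *star forest* is a graph whose components are stars, each centered at a cache or at a location.

**File Requests.** The library has $N\ge2JC$ files of unit size. In slot $t$, location $i_t$ requests file $n_t$. The sequence is arbitrary. The $T=MW$ slots form $M$ frames of $W$ slots.

**Caching.** Files are MDS coded as in [1], so fractions from different caches add up. Every cache has integer size $C\ge1$. Before seeing request $t$, the policy selects any placement $y_t$ in
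$$\mathcal Y=\Big\{y\in[0,1]^{N\times J}:\ \sum_ny^{n,j}\le C\ \ \forall j\Big\}.$$

**Routing.** Cache $j\in\mathcal J_{i_t}$ delivers an amount $z_t^j\ge0$. Link $(i,j)$ has a known capacity $B_{ij}\in[0,W]$. In every frame we require
$$z_t^j\le y_t^{n_t,j},\qquad \sum_jz_t^j\le1,\qquad \sum_{t\text{ in the frame}:\ i_t=i}z_t^j\le B_{ij}.\tag{1}$$
The utility of the slot is $\sum_jz_t^j$. The remainder of the request is a miss.

## IV. Problem Statement & Formulation

### A. Problem Formulation

Let $F_m(\mathbf y)$ be the largest utility of frame $m$ under (1), given the placements $\mathbf y=(y_t)$ of its slots. We write $F_m(y)$ when they all equal $y$. As in [1], the benchmark is a static placement with optimal routing:
$$\mathrm{OPT}=\max_{y\in\mathcal Y}\sum_{m=1}^MF_m(y).$$
The regret of a policy is the maximum, over request sequences, of OPT minus the policy's expected utility.

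Under *immediate routing*, the protocol of [1], the policy fixes $z_t$ in slot $t$. Under *deferred routing* it may wait for the end of the frame, and so collects $F_m(\mathbf y)$.

> **Capacitated Online Caching Problem.** Given $\mathcal G,N,C,W,T$, find the least regret attainable by a randomized policy under the worst choice of $(B_{ij})$. Denote it by $R_T^*$ for immediate routing and by $D_T^*$ for deferred routing.

Clearly $D_T^*\le R_T^*$. In Sections V and VI we allow frame $m$ to have any number $W_m\le W$ of requests, with $T=\sum_mW_m$. This lets us treat the components of $\mathcal G$ separately.

### B. Problem Properties

The definition of $F_m$ makes sense for all nonnegative $\mathbf v=(v_t)$, even if they exceed the cache sizes. Let $a_t\in\{0,1\}^{N\times J}$ be the indicator of $\{n_t\}\times\mathcal J_{i_t}$.

**Lemma 1.** *$F_m$ is concave, $F_m(0)=0$, and $0\le F_m\le W_m$. Truncating the entries of $\mathbf v$ at 1 does not change $F_m$. At every $\mathbf v\ge0$ there is a supergradient $(g_t)$ with $0\le g_t\le a_t$.*

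*Proof:* The bounds and the truncation claim follow from (1). For any real $\mathbf v$, maximize
$$\sum_{t,j}\big[z_t^j-(z_t^j-v_t^{n_t,j})_+\big]$$
over $z\ge0$ satisfying the last two constraints of (1). The objective is jointly concave, so its maximum is finite and concave in $\mathbf v$. For $\mathbf v\ge0$ the maximum equals $F_m$, since lowering $z_t^j$ to $\min\{z_t^j,v_t^{n_t,j}\}$ preserves feasibility and the objective. It is nondecreasing and 1-Lipschitz in each coordinate marked by $a_t$, and independent of the others. Its supergradients therefore have the stated form. ∎

## V. Advance Supergradient Caching Algorithm

The supergradients of a frame are unknown until it ends, but their upper bounds $a_t$ are visible at once. The Advance Supergradient Caching Algorithm (ASCA) provisionally gives each request the largest step it could earn. It makes room by shrinking all files proportionally.

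> **Algorithm 1 (ASCA).** Set $x_1=0$. In frame $m$:
> 1. In slot $t$, let $v_t=x_m+\eta\sum_{s<t}a_s$, summing over this frame only.
> 2. Place $y_t=\min\{1,v_t\}/(1+\eta W/C)$.
> 3. When the frame ends, take a supergradient $(g_t)$ of $F_m$ at $\mathbf v$ as in Lemma 1. Set $x_{m+1}=\Pi_{\mathcal Y}(x_m+\eta\sum_tg_t)$.

Here $\Pi$ is Euclidean projection. The placement is feasible because $v_t$ assigns at most $C+\eta W$ to each cache.

**Theorem 1.** *Let $\lambda>0$ and $\eta=2\lambda C/(dC+2W)$. With deferred routing, on any graph and for any capacities, the regret of ASCA is at most*
$$\frac{J(dC+2W)}{4\lambda}+\lambda T.$$
*The best $\lambda$ gives $\sqrt{J(dC+2W)T}$. If $d=1$, the same holds with immediate routing.*

*Proof:* Fix $y^*\in\mathcal Y$ and a frame. Put $G=\sum_tg_t$ and $\Delta_m=\|y^*-x_m\|^2$. Concavity gives
$$F_m(y^*)-F_m(\mathbf v)\le\langle G,y^*-x_m\rangle-\eta\sum_{s<t}\langle g_t,a_s\rangle.$$
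Since projection is nonexpansive,
$$\langle G,y^*-x_m\rangle\le\frac{\Delta_m-\Delta_{m+1}}{2\eta}+\frac\eta2\|G\|^2.$$
From $0\le g_s\le a_s$ we obtain
$$\tfrac12\|G\|^2=\tfrac12\sum_t\|g_t\|^2+\sum_{s<t}\langle g_t,g_s\rangle\le\frac{dW_m}2+\sum_{s<t}\langle g_t,a_s\rangle,$$
so the double sums cancel. Moreover, Lemma 1 gives
$$F_m(\mathbf y)\ge\frac{F_m(\mathbf v)}{1+\eta W/C}\ge F_m(\mathbf v)-\frac{\eta W}CW_m.$$
Hence
$$F_m(y^*)-F_m(\mathbf y)\le\frac{\Delta_m-\Delta_{m+1}}{2\eta}+\eta\Big(\frac d2+\frac WC\Big)W_m.$$
Sum over the frames and use $\Delta_1\le JC$. If $d=1$, serving as much as possible of each request attains $F_m(\mathbf y)$ immediately. ∎

## VI. The Single Location Case

Consider one location with $d=J$ caches, ordered so that $B_1\ge\dots\ge B_d$. Let $\beta_k=\sum_{j>k}B_j$. For each $k$, the benchmark can collect at most the hits of its first $k$ caches plus $\beta_k$. We do not know which $k$ will be binding in a frame, so we prepare for all of them at once.

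### A. The Inclusion Property

Let $\mathcal S_c=\{u\in[0,1]^N:\sum_nu^n=c\}$. For one full cache of size $c$, a request for $n$ triggers the BSCA step $u\mapsto\Pi_{\mathcal S_c}(u+\eta e_n)$, where $e_n$ is a unit vector. This step has the inclusion property that Mattson et al. [17] identified for LRU.

**Lemma 2.** *If $u\in\mathcal S_c$, $u'\in\mathcal S_{c'}$ and $u\le u'$, then $\Pi_{\mathcal S_c}(u+\eta e_n)\le\Pi_{\mathcal S_{c'}}(u'+\eta e_n)$.*

*Proof:* Write $[\cdot]$ for clipping to $[0,1]$. By the KKT conditions, the first projection is $[u+\eta e_n-\theta\mathbf1]$, where $\theta$ is any root of
$$\psi_u(\theta)=\mathbf1^\top\big([u+\eta e_n-\theta\mathbf1]-u\big).$$
For each $s$, the map $x\mapsto[x+s]-x$ is nonincreasing. Thus $\psi_{u'}(\theta)\le\psi_u(\theta)=0$. The function $\psi_{u'}$ is continuous and is nonnegative for very negative arguments, so it has a root $\theta'\le\theta$. The claim follows because clipping preserves order. ∎

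### B. Placement and Routing

Call $(u^0,\dots,u^d)$ a *chain* if $u^k\in\mathcal S_{kC}$ and $0=u^0\le\dots\le u^d$. The next lemma turns chains into actual placements and routes. It levels the residual capacities, in the spirit of the level algorithm for scheduling [18]. It must be exact, since even a constant loss per frame would give linear regret for fixed $W$.

**Lemma 3.** *Suppose a chain $(u_t^k)_k$ is supplied before each request of a frame, and let $h_k=\sum_tu_t^{k,n_t}$. There is an online choice of placements and immediate routes whose utility in the frame is at least $\min_{0\le k\le d}(h_k+\beta_k)$.*

*Proof:* At any moment, let $h_k$ be the sum so far, and put $\gamma(k)=\sum_{j\le k}B_j-h_k$. Let $\Gamma$ be the least concave nondecreasing majorant of $\gamma$ on $\{0,\dots,d\}$. Then $\Gamma(0)=0$ and $\Gamma(d)=\max_k\gamma(k)$. Let $\rho_j$ be the residual capacity of link $j$, and write $\rho(A)=\sum_{j\in A}\rho_j$. We maintain
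$$\rho(A)\le\Gamma(|A|)\qquad\text{for all }A\subseteq\{1,\dots,d\}.\tag{2}$$
This holds initially by the ordering of the $B_j$. At the end it shows that the utility is at least $\sum_jB_j-\max_k\gamma(k)$, which is the claim.

*Effect of a request.* Let $(u^k)$ be the next chain, and let $\Gamma_n$ be the new majorant if file $n$ is requested. Let $0=k_0<\dots<k_s$ be the points where $\Gamma=\gamma$. The function $\Gamma$ is affine between consecutive points and constant after $k_s$.

Define $\tilde u^n(k)$ by interpolating the values $u^{k_i,n}$ in the same way. It is nondecreasing in $k$, it is at most 1, and $\sum_n\tilde u^n(k)\le kC$. We have $\Gamma_n(k_i)\ge\Gamma(k_i)-u^{k_i,n}$. Since $\Gamma_n$ is concave and nondecreasing, it follows that
$$\Gamma_n(k)\ge\Gamma(k)-\tilde u^n(k)\qquad\text{for all }k.\tag{3}$$

*Choice of placement.* Define
$$f_n(A)=\max_{A'\subseteq A}\big[\rho(A')-\Gamma_n(|A'|)\big].$$
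The bracket is supermodular in $A'$. So is $f_n$, as one sees by taking the union and intersection of two maximizers. Also $f_n(\emptyset)=0$, and (2) and (3) give
$$0\le f_n(A)\le\tilde u^n(|A|)\le1,\qquad\sum_nf_n(A)\le C|A|.\tag{4}$$

Let $\mathcal B_n$ be the polytope of vectors $c\in\mathbb R^d$ with $c(A)\ge f_n(A)$ for all $A$, and with equality for the full set. By (4), its members are nonnegative and have sum at most 1. The greedy theorem [19] states that, for any ordering of the caches, some member of $\mathcal B_n$ has equality on every prefix.

Given $\pi\in\mathbb R_+^d$, order the caches by decreasing $\pi_j$ and take these members $c^n$. Summation by parts and (4) give $\langle\pi,\sum_nc^n\rangle\le C\sum_j\pi_j$. Hence no hyperplane strictly separates the polytope $\sum_n\mathcal B_n$ from $\{x:x\le C\mathbf1\}$, and the two sets meet. Choose $c^n\in\mathcal B_n$ with $\sum_nc^n\le C\mathbf1$, and place $y^{n,j}=c_j^n$.

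*Choice of route.* If $n$ is requested, send $z^j=\min\{c_j^n,\rho_j\}$, which satisfies (1). Given $A$, let $A'=\{j\in A:\rho_j>c_j^n\}$. The new residual capacity of $A$ is
$$\rho(A')-c^n(A')\le\Gamma_n(|A'|)\le\Gamma_n(|A|),$$
which restores (2). ∎

### C. The Nested Algorithm and Its Performance

Let $\mathcal U$ be the convex set of chains. We use the standard dyadic decomposition of prefixes. Let $\mathcal D$ consist of the intervals $(l,r]\subseteq(0,d]$ whose length is a power of two dividing $l$. For $u=(u^0,\dots,u^d)$ with $u^0=0$, define
$$\|u\|_{\mathcal D}^2=\sum_{(l,r]\in\mathcal D}\|u^r-u^l\|^2.$$
Every prefix is a disjoint union of at most $L$ such intervals, so
$$\|u^k\|^2\le L\|u\|_{\mathcal D}^2.\tag{5}$$

> **Algorithm 2 (Nested Supergradient Caching Algorithm, NSCA).** Set $x_1^{k,n}=kC/N$. In frame $m$:
> 1. Start from the chain $x_m$. After each request, apply the BSCA step to every level $k$. The result is a chain by Lemma 2.
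> 2. Place and route according to Lemma 3.
> 3. When the frame ends, let $k_m$ minimize $h_k+\beta_k$, and let $\nu_m$ be the frame's vector of request counts. Discard the running chain and set
> $$x_{m+1}=\arg\max_{u\in\mathcal U}\ H_m(u),\qquad H_m(u)=\langle\nu_m,u^{k_m}\rangle-\frac L{2\eta}\|u-x_m\|_{\mathcal D}^2.$$

**Theorem 2.** *Let $\lambda>0$ and $\eta=2\lambda$. For one location, any capacities and any frame length, the regret of NSCA with immediate routing is at most*
$$\frac{L^2JC}{4\lambda}+\lambda T.$$
*The best $\lambda$ gives $L\sqrt{JCT}$.*

*Proof:* Fix $y^*\in\mathcal Y$. The vectors $\min\{1,\sum_{j\le k}y^{*\,\cdot,j}\}$ increase with $k$, and each increment has mass at most $C$. As $N\ge dC$, we can enlarge the increments to mass exactly $C$ and obtain a chain $u_*$ that dominates these vectors. By (1),
$$F_m(y^*)\le\langle\nu_m,u_*^k\rangle+\beta_k\qquad\text{for all }k.\tag{6}$$
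By Lemma 3, the regret of frame $m$ is therefore at most $\langle\nu_m,u_*^{k_m}\rangle-h_{k_m}$.

Each level runs gradient ascent with unit gradients. The usual telescoping bound [2] gives, for all $k$ and all $u\in\mathcal U$,
$$h_k\ge\langle\nu_m,u^k\rangle-\frac{\|u^k-x_m^k\|^2}{2\eta}-\frac\eta2W_m.$$
Take $k=k_m$ and $u=x_{m+1}$. With (5), this yields $h_{k_m}\ge H_m(x_{m+1})-\eta W_m/2$.

Put $\Delta_m=\|u_*-x_m\|_{\mathcal D}^2$. Since $x_{m+1}$ maximizes the strongly concave function $H_m$, we have $H_m(x_{m+1})\ge H_m(u_*)+\frac L{2\eta}\Delta_{m+1}$. Hence
$$\langle\nu_m,u_*^{k_m}\rangle-h_{k_m}\le\frac L{2\eta}(\Delta_m-\Delta_{m+1})+\frac\eta2W_m.$$

Finally, $u_*^r-u_*^l$ has entries in $[0,1]$ and mass $(r-l)C$. Subtracting $x_1^r-x_1^l$ removes its mean, so the difference has squared norm at most $(r-l)C$. There are $L$ interval lengths, hence $\Delta_1\le LdC$. Summing over the frames completes the proof. ∎

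## VII. Regret Lower Bounds

Each adversary below draws its requests independently of the policy's decisions. Links that are not mentioned receive capacity zero.

### A. The Cost of Sharing

A *fork* is a cache together with two of its locations. Part (a) below is the known pairing argument of [1], [4], included for completeness. Part (b) is caused by the capacities.

**Theorem 3.** *(a) If $T\ge JC$, then $D_T^*\ge\frac14\sqrt{JCT}$.*

*(b) If $\mathcal G$ contains $S\ge1$ vertex-disjoint forks, $W\ge3$ and $T\ge SW$, then $D_T^*\ge\frac1{40}\sqrt{SWT}$.*

*Proof:* (a) Give all links capacity $W$. Assign each cache $C$ pairs of files of its own, to be requested at one of its locations. Draw requests uniformly and independently from these $2JC$ files. Any policy has expected utility at most $T/2$.

The benchmark can store the more requested file of each pair. The difference $X$ of a pair's counts satisfies $\mathbb EX^2=\mu:=T/(JC)\ge1$ and $\mathbb EX^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt\mu/2$. The regret is at least $JC\,\mathbb E|X|/2$.

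(b) Consider a fork with locations $a$ and $b$. Give both links capacity $q=\lfloor W/3\rfloor\ge W/5$. Let $U$ and $V$ be disjoint sets of $C$ files. Frames are independent and have two phases.

1. There are $q$ independent requests, uniform on $U\cup V$. Files of $U$ are requested at $a$, and files of $V$ at $b$.
2. A fair coin selects $a$ or $b$. This location makes the remaining $W-q\ge2q$ requests, alternating between a file of $U$ and a file of $V$.

A policy collects at most $q$ at the selected location. In Phase 1 its cache holds, in expectation, at most $q/2$ of the requested data. The coin is independent of Phase 1, so the expected utility at the other location is at most $q/4$. The total is at most $5q/4$ per frame.

Both static placements $U$ and $V$ saturate the selected link. One of them also serves all $K_m$ requests of the other location, and the other serves none. Here $K_m\sim\mathrm{Bin}(q,1/2)$ is independent of the coin $\sigma_m=\pm1$. The average of the two utilities thus has mean $5q/4$, and their difference is $\sigma_mK_m$. By Jensen's and Khintchine's inequalities, the expected regret over $M'$ frames is at least
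$$\frac12\,\mathbb E\Big|\sum_m\sigma_mK_m\Big|\ge\frac q4\,\mathbb E\Big|\sum_m\sigma_m\Big|\ge\frac q4\sqrt{M'/2}.$$

Assign the frames to the $S$ forks in turn, so that each receives $M'\ge M/(2S)$. The benchmark chooses separately at each fork, and the total regret is at least $\frac q8\sqrt{SM}$. ∎

With $W=T$, part (b) excludes sublinear regret already for one shared cache. Also, repeating each request of part (a) for a whole frame shows that any policy which keeps its placement fixed within frames has regret at least $\frac14\sqrt{JCWT}$ when $M\ge JC$. Updates inside the frame are therefore essential to Theorems 1 and 2.

### B. Networks That Are Not Star Forests

With one location, NSCA recovers from its routing commitments by moving files. A second location can prevent this, because it needs some of those files to stay where they are.

**Theorem 4.** *If $\mathcal G$ is not a star forest, $C\ge3$ and $W\ge2$, then $R_T^*\ge T/288$. This holds for i.i.d. frames with a known distribution, under which a known static placement serves every request.*

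*Proof:* The graph contains a path $b-1-a-2$, where $a,b$ are locations and $1,2$ are caches. Put $q=\lfloor W/2\rfloor\ge W/3$, $B_{a1}=B_{a2}=q$ and $B_{b1}=W$. Take a file $o$ and disjoint sets $U,V$ of $C-1$ other files each.

A frame opens with $q$ requests for $o$ at $a$. It continues with $q$ independent requests from one of two randomly chosen scenarios.

- *Scenario A* (probability $1/12$): $a$ requests a uniform file of $U\cup V$.
- *Scenario B* (probability $11/12$): with probability $7/8$, $a$ requests a uniform file of $V$. Otherwise $b$ requests a uniform file of $\{o\}\cup U$.

If $W$ is odd, $b$ requests $o$ in the last slot.

The benchmark stores $\{o\}\cup U$ in cache 1 and $\{o\}\cup V$ in cache 2. If $a$ makes $k$ requests from $U$, it sends $k$ of the opening requests to cache 2 and the rest to cache 1. It thereby serves everything.

Now fix a policy and condition on the history through the opening requests. Let $\ell_0$ be the amount it missed among them. The residual capacities at $a$ satisfy $\rho_1+\rho_2=q+\ell_0$. Let $\ell_A$ and $\ell_B$ be the expected misses in the two scenarios.

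In Scenario A, cache 2 holds on average at most $C/(2C-2)\le3/4$ of the requested file. Hence
$$\ell_A\ge q/4-\rho_1.$$

In Scenario B, let $\alpha$ be the expected mass of $V$ in cache 1, summed over the $q$ slots. The expected misses at $b$ and at $a$ satisfy
$$\ell_b\ge\frac\alpha{8C},\qquad\ell_a\ge\frac{7q}8-\rho_2-\frac{7\alpha}{8(C-1)}.$$
Since $7C/(C-1)\le11$, we obtain $11\ell_B\ge\ell_a+11\ell_b\ge7q/8-\rho_2$.

Adding the two scenarios gives $\ell_A+11\ell_B\ge q/8-\ell_0$. The expected miss per frame is therefore at least
$$\ell_0+\frac{\ell_A+11\ell_B}{12}\ge\frac q{96}\ge\frac W{288}.\qquad∎$$

**Corollary 1 (Regret of Capacitated Caching).** *Let $N\ge2JC$ and $T\ge JC+J_sW$.*

*(a) If $\mathcal G$ is a star forest, then*
$$\tfrac1{41}\sqrt{(JC+J_sW)T}\le D_T^*\le R_T^*\le\sqrt{(L^2JC+2J_sW)T}.$$

*(b) Otherwise,*
$$\tfrac1{41}\sqrt{(JC+W)T}\le D_T^*\le\sqrt{J(dC+2W)T},$$
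*and $T/288\le R_T^*\le T$ whenever $C\ge3$ and $W\ge2$.*

*Proof:* In a star forest, run ASCA on each component with a shared cache, where $d=1$. Run NSCA on every other component, with the same $\lambda$ throughout. The bounds add up to $(L^2JC+2J_sW)/(4\lambda)+\lambda T$ or less, and we optimize $\lambda$.

For the lower bounds on $D_T^*$, apply Theorem 3 with $S=J_s$ in (a) and $S=1$ in (b), and use $4^2+40^2<41^2$. When $W\le2$, Theorem 3(a) suffices. The remaining claims are Theorems 1 and 4. ∎

### C. The Attainable Fraction of the Optimum

**Theorem 5.** *(a) On every graph and for all capacities, some policy with immediate routing has utility at least*
$$(1-1/e)\Big(\mathrm{OPT}-\sqrt{J(dC+2W)T}\Big).$$

*(b) For every $\epsilon>0$ there are $\mathcal G,N,C,W$ and a distribution of frames with the following property. With unit link capacities and any number of frames, $\mathrm{OPT}=T$, while every policy with immediate routing has expected utility at most $(1-1/e+\epsilon)T$.*

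*Proof:* (a) Use the placements of ASCA, which do not depend on the routes. Route by the balancing rule of [15], [16], as follows. Delete links of capacity zero, and let $s_l$ be the used fraction of link $l$. Let $\Phi(0)=0$ and $\Phi'(s)=(1-e^{s-1})_+$. Choose $z_t$ to maximize the resulting value of $\sum_lB_l\Phi(s_l)$ under the first two constraints of (1). As $\Phi$ is constant beyond 1, we may take a maximizer that overloads no link.

Let $z^*$ attain $F_m(\mathbf y)$, with link loads $\ell_l^*\le B_l$. By concavity and first-order optimality, slot $t$ raises the potential by at least $\sum_lz_t^{*l}\Phi'(s_l)$, evaluated after that slot. Since $\Phi'$ is nonincreasing, the final loads satisfy
$$\sum_lB_l\Phi(s_l)\ge\sum_l\ell_l^*\Phi'(s_l).$$
On $[0,1]$ we have $s=\Phi(s)+[1-1/e-\Phi'(s)]$, and the bracket is nonnegative. Hence $\sum_lB_ls_l\ge(1-1/e)\sum_l\ell_l^*$. Now apply Theorem 1.

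(b) Fix $k$ and a much larger $J$. For each $k$-subset of the caches, create a location joined to exactly those caches. There are $I=\binom Jk$ locations. Let $Q$ be a common multiple of $\binom J1,\dots,\binom Jk$. For each $l\le k$ create $Q$ files, and label them by $l$-subsets of the caches, using all labels equally often. The benchmark stores every file in the caches of its label. This defines $C$, with $JC\le Qk^2$. Add unused files to ensure $N\ge2JC$.

A frame has $W=kI$ slots. Each location independently orders its caches uniformly at random as $j_1,\dots,j_k$. The frame has rounds $l=k,k-1,\dots,1$. In round $l$ the locations appear in a fresh random order, and each requests a uniform file with label $\{j_1,\dots,j_l\}$. The benchmark serves this request from $j_l$, so $\mathrm{OPT}=T$.

*Service from outside the label.* This is impossible in round $k$. Consider a slot of round $l<k$ in which $R$ locations have yet to appear. Fix a file $n$ with a label of size $l$, and a cache $j$ outside that label. Given the past, the probability that $n$ is requested by a neighbor of $j$ is at most
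$$\frac1R\binom{J-l-1}{k-l-1}\frac{\binom Jl}Q=\frac I{RQ}\binom kl\frac{k-l}{J-l}\le\frac IR\cdot\frac{2^kk}{JQ}.$$
The total stored mass is at most $Qk^2$. The expected service of this kind is therefore at most $\delta^2I/R$, where $\delta^2=2^kk^3/J$. At most a fraction $\delta$ of the slots have $R\le\delta I$. Such service thus contributes at most $2\delta W$ per frame.

*Service from inside the label.* This is the computation of [14]. Fix a location. Its link to $j_s$ provides such service only in rounds $l\ge s$. Given the history through its request in round $l$, the cache $j_s$ is uniform in the label, so it delivers at most $1/l$ in expectation. The link also delivers at most 1 in total. The location's expected service is thus at most
$$\sum_{s=1}^k\min\Big\{1,\sum_{l=s}^k\frac1l\Big\}=k\Big(\int_0^1\min\{1,\ln(1/x)\}\,dx+o(1)\Big)=k\big(1-1/e+o(1)\big).$$
Choose $k$ large, and then $J$ large enough that $2\delta<\epsilon/2$. ∎

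## VIII. Model Generality and Extensions

**General Graphs and Load-Dependent Costs.** With deferred routing, Theorem 1 holds on any multi-hop network, with $d$ counting reachable caches. One may add utilities $w^{n,i,j}\in[0,1]$ and continuous convex nondecreasing link costs that vanish at zero load. Indeed, the best net utility of delivering $z$ is concave in $z$. Reducing a delivery keeps it feasible and loses at most the amount removed. Lemma 1 therefore still holds, and the proof of Theorem 1 uses nothing else about $F_m$.

**Memory Hierarchies.** Theorem 2 holds, with immediate routing, on any directed network with finite capacities and a single location. Let $\phi(A)$ be the maximum flow per frame from the caches in $A$ to that location. The theorem on lexicographically optimal flows [20], [21] gives a feasible flow with supplies $B_1\ge\dots\ge B_d$, after renumbering, such that
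$$\sum_{j>k}B_j=\phi(\{k+1,\dots,d\})$$
whenever $k\in\{0,d\}$ or $B_k>B_{k+1}$. Call these $k$ *breakpoints*. Inequality (6) holds at every breakpoint.

Reserve for cache $j$ its share of this flow, which then acts as a private link of capacity $B_j$. Before invoking Lemma 3, interpolate the chain linearly between breakpoints. Then $h_k+\beta_k$ is affine between breakpoints, so $k_m$ can be chosen among them. The rest of the proof is unchanged.

**Base-Station Budgets.** Suppose the budget applies to the total output of each cache, as in [9], instead of to each link. Then immediate routing has only two regimes. If every component is complete bipartite, its locations act as one, and Theorem 2 gives regret at most $L\sqrt{JCT}$. Otherwise the regret is at least $T/24$ for suitable budgets, provided $C\ge3$ and $W\ge2$.

To see this, take a path $b-1-a-2$ in which $b$ does not reach cache 2. Give caches 1 and 2 budget $q=\lfloor W/2\rfloor$, and the others zero. Use the files and opening requests of Theorem 4. Follow them, with equal probability, by Scenario A or by $q$ requests for $o$ at $b$. If $W$ is odd, begin the frame with a request for $o$ at $b$, count it among the opening requests, and add one to the budget of cache 1.

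The benchmark again serves everything. The two scenarios cause expected misses of at least $q/4-\rho_2$ and $q-\rho_1$, where $\rho_1+\rho_2=q+\ell_0$. The policy thus misses at least $q/8\ge W/24$ per frame in expectation.

## IX. Conclusions

For the hit objective with equal caches and worst-case link capacities, the $\sqrt{CT}$ guarantee of [1] can be retained for all frame lengths exactly when no cache is shared. Sharing a cache adds the frame length to the cache size in the regret. Once a location of a shared cache also reaches a second cache, immediate routing cannot match the optimally routed benchmark (for $C\ge3$ and $W\ge2$). Deferring the routes by one frame restores sublinear regret on every network.

Our bounds are tight in $C$, $W$ and $T$ for each fixed graph. Their dependence on the graph is tight within a factor $O(\log2d)$ for star forests, and remains open for other graphs under deferred routing. Also open are the regret for a prescribed capacity vector, budgets that refill continuously, and the effect of charging for reconfiguration.

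## References

[1] G. S. Paschos, A. Destounis, and G. Iosifidis, "Online convex optimization for caching networks," *IEEE/ACM Trans. Netw.*, 2020. arXiv:2001.06351.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[4] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits of online network-caching," *ACM SIGMETRICS*, 2020. arXiv:2003.14085.

[5] D. Paria and A. Sinha, "LeadCache: Regret-optimal caching in networks," *NeurIPS*, 2021.

[6] Y. Li, T. Si Salem, G. Neglia, and S. Ioannidis, "Online caching networks with adversarial guarantees," *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.

[7] T. Si Salem, G. Neglia, and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588.

[8] T. Si Salem, G. Castellano, G. Neglia, F. Pianese, and A. Araldo, "Toward inference delivery networks: Distributing machine learning with optimality guarantees," *IEEE/ACM Trans. Netw.*, 2024.

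[9] K. Poularakis, G. Iosifidis, and L. Tassiulas, "Approximation algorithms for mobile data caching in small cell networks," *IEEE Trans. Commun.*, 2014.

[10] T. Si Salem, G. Iosifidis, and G. Neglia, "Enabling long-term fairness in dynamic resource allocation," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[11] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili, "No-regret algorithms for fair resource allocation," *NeurIPS*, 2023.

[12] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[13] G. Flaspohler et al., "Online learning with optimism and delay," *ICML*, 2021.

[14] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[15] B. Kalyanasundaram and K. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theoret. Comput. Sci.*, 2000.

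[16] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, 2007.

[17] R. L. Mattson, J. Gecsei, D. R. Slutz, and I. L. Traiger, "Evaluation techniques for storage hierarchies," *IBM Syst. J.*, 1970.

[18] E. C. Horvath, S. Lam, and R. Sethi, "A level algorithm for preemptive scheduling," *J. ACM*, 1977.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[20] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Program.*, 1974.

[21] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.
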